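# Exact Locality-Sensitive Hashing in Optimal Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard locality-sensitive hash (LSH) for Euclidean distance multiplies a $d$-dimensional point by a Gaussian matrix with $m=kL$ rows. Dasgupta, Kumar, and Sarlós replaced this matrix by Hadamard transforms and showed that, for one pair of points and one short key, the collision probability changes only slightly. We determine the cost of changing nothing at all, for $t$ points and all $L$ tables together. We construct a random matrix that acts on every $t$ vectors with exactly the law of a Gaussian matrix and is applied in $O((d+m)(t+\log^{O(1)}d))$ operations. Every linear circuit with this property needs $t\max(d,m)$ multiplications. The bound is therefore optimal up to a constant factor once $t$ exceeds a power of $\log d$. For pairs of points we also give a simple explicit construction.

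**Keywords.** Locality-sensitive hashing, Hadamard transform, Limited independence, Random rotations

## 1. INTRODUCTION

Locality-sensitive hashing turns similarity search into table lookup. For Euclidean distance, the scheme of Datar et al. [11] projects a point onto $m=kL$ Gaussian directions, rounds the results, and groups them into $L$ keys of length $k$. This *naive LSH* is easy to analyze because its projections are independent. It is slow because they take $O(dm)$ time.

Dasgupta, Kumar, and Sarlós [10] reduced the time to $O(d\log d+m)$ with DHHash, which places a diagonal Gaussian matrix between two Hadamard transforms. Each row of the resulting matrix is exactly Gaussian, but the rows are dependent. Their theorem bounds the effect of this dependence on one pair of points in one table, up to an additive error and for $k$ below roughly $d^{1/4}$. An index depends on more than this. Recall involves all the tables, and the $t$th moment of the number of candidates involves $t$ data points at once.

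We ask how much time it takes to reproduce the naive LSH *exactly* on every set of $t$ points. Call a random $m\times d$ matrix $A$ *$t$-wise Gaussian* if, for every fixed $X\in\mathbb R^{d\times t}$, the product $AX$ has the same law as when $A$ has independent $N(0,1)$ entries. A dimension count shows that such a matrix needs $t\max(d,m)$ real parameters.

**Main results.** We show that a constant number of operations per parameter suffices. Our main algorithm, SweepHash, is $t$-wise Gaussian and takes time
$$O\big((d+m)(t+\log^{200}d)\big).$$
We have not optimized the exponent. For example, take $t=k\ge\log^{200}d$ and $kL\le d$. Then all $L$ tables cost as much as $O(1)$ naive tables. Each of them is exactly a naive table on all of $\mathbb R^d$, and on any $k$ points they are exactly independent.

We first present a much simpler algorithm, TriHash. It is $1$-wise Gaussian, which already gives the naive recall and collision probabilities. It takes time $O((d+m)\min(d,m)^{0.585})$ and uses only independent signs and angles and a random scale.

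Alternating Hadamard transforms with random diagonal matrices cannot give the optimal bound, since it spends $d\log d$ operations for every $d$ parameters. SweepHash instead follows each change of basis by $\log d$ layers of very small rotations. Because the rotations barely move the input, a fixed list of bases keeps it well spread with certainty. This matters because exactness is sensitive to events of probability $e^{-td}$.

SweepHash is an existence result. It uses fixed matrices found by the probabilistic method, and its law is reweighted by a factor within $1\pm1/d$ that we do not compute efficiently. If the reweighting is omitted, every event about $t$ points still has its naive probability up to a factor $1\pm O(1/d)$.

## 2. RELATED WORK

Hadamard pre-conditioning is due to Ailon and Chazelle [1]. The transform of [10] reappears in Fastfood [21], and iterated Hadamard transforms are used in cross-polytope LSH [4]. Approximate Gaussian behavior of such maps is studied in [5, 9, 20]. Kapralov, Potluru, and Woodruff [17] imitate a Gaussian matrix in total variation. Lu [23] simulates one exactly by revealing it lazily, but must remember all earlier inputs, which a hash function cannot do.

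The closest work on several vectors concerns Kac's walk. Pillai, Smith, and Vaikuntanathan [24] show that $O(d(t+\log d)\log d)$ random plane rotations mix $t$ columns to inverse-polynomial Wasserstein distance; see [8] for the parallel walk. For $t\ge\log^{200}d$, our construction has zero error and is smaller by a factor of $\log d$.

Reweighting an almost uniform distribution into an exact one goes back to Alon and Lovett [3]. Du, Cheng, and Ma [12] do this for unitary designs, using accuracy at twice the target degree. Lemma 8 follows their plan, but must treat all degrees at once. We also borrow the head–tail splitting of Ailon and Liberty [2], the tensoring of Euclidean sections of Indyk and Szarek [15], the shrinking of a vector along a complexified orbit from Kempf and Ness [18], and comparison with local spectral gaps in the spirit of Knabe [19].

## 3. BACKGROUND

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are to base 2, and $c,C$ are positive absolute constants that may change between occurrences. Time means the number of real arithmetic operations in a linear circuit.

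**Hadamard matrices.** For $d$ a power of two, $H$ is the normalized Walsh–Hadamard matrix. It is symmetric and orthogonal, and is applied in time $O(d\log d)$. The matrices $D,D',D''$ are diagonal with independent random signs.

**Exact LSH.** The naive LSH is $x\mapsto\lfloor(Ax+\mathbf b)/w\rfloor$, with $A$ Gaussian and $\mathbf b$ uniform in $[0,w)^m$. Two points at distance $u$ agree in one coordinate with a probability $p(u)$. Our algorithms change only $A$. Call a random $U\in O(n)$ *$t$-wise Haar* if $UX$ has the same law as for a uniformly random orthogonal matrix, for every $X\in\mathbb R^{n\times t}$.

**LEMMA 1.** *(a) If $A$ is $t$-wise Gaussian, then so is $A^\top$, and the pattern of coordinatewise collisions among any $t+1$ points has the naive law.*

*(b) A $t$-wise Haar matrix of order $n$ and cost $\tau$ yields a $t$-wise Gaussian $m\times d$ matrix of cost $O(\lceil m/n\rceil\lceil d/n\rceil(\tau+n))$.*

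PROOF. (a) By the Cramér–Wold theorem, $A$ is $t$-wise Gaussian exactly when $\langle A,Y\rangle$ is a centered Gaussian of variance $\|Y\|_F^2$ for all $Y$ of rank at most $t$. This condition is invariant under transposition. The collision pattern of $x_0,\dots,x_t$ is a function of the vectors $A(x_j-x_0)$ and of $(Ax_0+\mathbf b)\bmod w$. The latter is uniform and independent of $A$.

(b) Take independent $t$-wise Haar matrices $U,U'$, and let $\Sigma$ hold the singular values of an independent $n\times n$ Gaussian matrix. In $U\Sigma U'X$ we may replace $U'$, and then $U$, by a uniform orthogonal matrix. Hence $U\Sigma U'$ is $t$-wise Gaussian. Tile $A$ with independent copies and discard surplus rows and columns. □

In particular, $t=1$ gives recall exactly $1-(1-p(u)^k)^L$. The next lemma gives the lower bound, and shows that the form of DHHash cannot be both fast and exact.

**LEMMA 2.** *Let $A$ be $t$-wise Gaussian, with $1\le t\le\min(m,d)$.*

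*(a) Almost surely, every linear circuit for $A$ has at least $t\max(m,d)$ scalar multiplications.*

*(b) If $A=PGQ$, where $G$ is an $N\times N$ diagonal Gaussian matrix independent of $(P,Q)$, then $N\ge md$.*

PROOF. (a) The first $t$ columns of $A$ have a density on $\mathbb R^{tm}$. There are countably many circuit shapes, and each shape with fewer than $tm$ constants produces a null set of such columns. The same argument applies to the first $t$ rows.

(b) Let $p_j$ be the columns of $P$ and $q_j$ the rows of $Q$. For unit $x,y$, the variable $y^\top Ax$ is conditionally Gaussian with variance $S=\sum_j\langle p_j,y\rangle^2\langle q_j,x\rangle^2$. Its second and fourth moments force $\mathbb ES=\mathbb ES^2=1$. By continuity, almost surely $S=1$ for all unit $x,y$. Thus $\|p_j\|\|q_j\|\le1$, while summing over pairs of basis vectors gives $\sum_j\|p_j\|^2\|q_j\|^2=md$. □

**Tools.** We use the following known results.

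* **(F1)** Talagrand's inequality [22, Chapter 4]. Let $g:\{\pm1\}^d\to\mathbb R$. Suppose that for each $\varepsilon$ there is $\lambda\in\mathbb R_+^d$ with $\|\lambda\|\le\sigma$ and $g(\varepsilon)-g(\varepsilon')\le\sum_{j:\varepsilon_j\ne\varepsilon'_j}\lambda_j$ for all $\varepsilon'$. Then $\Pr[|g-\mathbb Eg|\ge u]\le Ce^{-cu^2/\sigma^2}$. This covers convex $(\sigma/2)$-Lipschitz functions.
* **(F2)** Rudelson and Vershynin [25]. The expected largest norm of a principal submatrix of $HD'H$ of order at most $s$ is at most $C\sqrt{s/d}\,\log^2d$.
* **(F3)** Fourth moments. A multilinear quadratic $Y$ in independent signs or Gaussians has $\mathbb EY^4\le81(\mathbb EY^2)^2$ (Bonami). A vector-valued linear form has $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$.
* **(F4)** Kac's walk rotates a random pair of coordinates by a uniform angle. Its spectral gap on $L^2(SO(n))$ is at least $c/n$ [16, 6].
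* **(F5)** Eymard [14]. On a compact group put $\hat F(\pi)=\int F(g)\pi(g)^*dg$ and $\|F\|_A=\sum_\pi\dim(\pi)\operatorname{tr}|\hat F(\pi)|$, summed over irreducible unitary representations. The continuous functions with $\|F\|_A<\infty$ form a Banach algebra under pointwise multiplication, and $\|F\|_\infty\le\|F\|_A$.

## 4. ALGORITHM TriHash

Our first algorithm resembles a random butterfly matrix [26], but makes three recursive calls, as Karatsuba multiplication does.

> **Algorithm 1 (TriHash).** Let $U_1$ be a random sign. To define $U_{2n}$, take independent copies $U,U',U''$ of $U_n$ and an independent $\theta\in[0,\pi/2]$ with $\cos^2\theta\sim\mathrm{Beta}(n/2,n/2)$. On input $(x_1,x_2)\in\mathbb R^n\times\mathbb R^n$:
> 1. Compute $z=U''x_2$.
> 2. Set $y_1=x_1\cos\theta+z\sin\theta$ and $y_2=-x_1\sin\theta+z\cos\theta$.
> 3. Output $(Uy_1,U'y_2)$.

The proof exchanges the roles of the input and the angle.

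**THEOREM 3.** *The matrix $U_{2^j}$ is $1$-wise Haar and consists of signs and $3^j-2^j$ plane rotations. Hence there is a $1$-wise Gaussian $m\times d$ matrix of cost $O((d+m)\min(d,m)^{\log3-1})$.*

PROOF. Let $a=\|x_1\|$ and $b=\|x_2\|$, with $a^2+b^2=1$. Let $v_1,v_2$ be independent uniform unit vectors in $\mathbb R^n$. By induction, $\|y_1\|^2$ has the law of
$$a^2\cos^2\theta+b^2\sin^2\theta+2ab\cos\theta\sin\theta\,\langle v_1,v_2\rangle=\|az_1+bz_2\|^2,$$
where $(z_1,z_2)=(v_1\cos\theta,v_2\sin\theta)$. This pair is uniform on the unit sphere of $\mathbb R^{2n}$, and so is its rotation $(az_1+bz_2,-bz_1+az_2)$. Thus $\|y_1\|^2\sim\mathrm{Beta}(n/2,n/2)$. Step 3 gives the two halves independent uniform directions, so the output is uniform.

The number of rotations satisfies $r(2n)=3r(n)+n$ and $r(1)=0$. Lemma 1(b) finishes the proof. □

For $t=1$, each tile can simply be $U_n$ times the length of an independent Gaussian vector in $\mathbb R^n$. At $n=1024$, a tile uses 58,025 rotations in place of more than a million matrix entries.

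## 5. ALGORITHM SweepHash

We now construct a $t$-wise Haar matrix whose order $d$ is a power of two. Put
$$T=\max\{2t,\lceil\log^{200}d\rceil\},\qquad \zeta_0=T^{-1/200},\qquad \delta=T^{-1/4},$$
and let $n_0$ be the largest power of two not exceeding $T^{1/30}$. Our target cost is $O(Td)$. A dense matrix meets it if $d$ is bounded or $T>d/2$, so assume that $d$ is large and $T\le d/2$.

For $\epsilon\le1$, let $\nu_{n,\epsilon}$ be the law on $SO(n)$ with density proportional to
$$\big(e^{-6n^2\|R-I\|_F/\epsilon}-e^{-6n^2}\big)_+ .$$
It is supported within distance $\epsilon$ of the identity.

Lemmas 5 and 6 will supply a random orthogonal matrix $V$ and fixed orthogonal matrices $V_1,\dots,V_q$, each of cost $O(d\log d)$, with $q\log d\le T^{1/5}$. A *layer* rotates disjoint blocks of coordinates. A *sweep* applies, for each $r=1,\dots,q$ in turn, the matrix $V_r$, then $\log d$ layers, then $V_r^\top$. A *run of $\Lambda$ layers* is $\lceil\Lambda/(q\log d)\rceil$ sweeps. Below, all random choices are independent, and $p$ and $C_3$ are constants.

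> **Algorithm 2 (one pass of SweepHash).**
> 1. Repeat $\lceil T\log d/\sqrt{n_0}\rceil$ times: apply a fresh $V$, partition the coordinates at random into blocks of size $n_0$, perform $Cn_0$ Kac steps in each block, and apply $V^\top$.
> 2. For each $n=2,4,8,\dots,n_0$, perform a run of $T/n^{1/4}$ layers. Each layer takes a random partition into blocks of size $n$. Each block receives $p$ rotations of law $\nu_{2,\delta}$, each in a uniformly random plane of that block.
> 3. Perform a run of $T$ layers. Each layer takes a random perfect matching between the two halves of the coordinates and rotates every pair by $\nu_{2,\delta}$.
> 4. Perform a run of $C_3T$ layers as in Stage 3, but with fixed matchings and with $\nu_{2,T^{-3}}$.

Every layer costs $O(d)$, including its share of the changes of basis. Since $\sum_n n^{-1/4}$ converges over powers of two and $\sqrt{n_0}\ge\log^2d$, a pass costs $O(Td)$. SweepHash is a constant number of passes, reweighted by Lemma 8.

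We first build the bases. We then reduce exactness to the decay of Fourier coefficients, and show that each stage supplies this decay in one range of degrees.

### 5.1 Pre-conditioning

**LEMMA 4.** *Let $d^{-1/20}\le\gamma\le1/500$ and $s=\lfloor c\gamma^4d/\log^4d\rfloor$. There is a fixed matrix $W=HD'H$ such that, for every real $Y$ with $d$ rows and $\|Y\|_F=1$, the $s$ longest rows of $WDY$ have total Frobenius norm at most $3\gamma$, except with probability $Ce^{-c\gamma^2s}$.*

PROOF. By (F2) and Hoeffding's inequality, we can fix $D'$ so that every $s\times s$ submatrix of $W$ has norm at most $\gamma$ and every entry has square at most $6\log d/d$. Write $\|\cdot\|_{(s)}$ for the norm of the $s$ longest rows. Split $Y=Y_1+Y_2$, where $Y_1$ holds the $s$ longest rows. Then $\|WDY_1\|_{(s)}\le\gamma$ always.

By (F3), the length of each row of $WDY_2$ has fourth moment at most $3(6\log d/d)^2$. Cauchy–Schwarz gives
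$$\mathbb E\|WDY_2\|_{(s)}^4\le108\,s\log^2d/d\le\gamma^4.$$
Finally, $\|WDY_2\|_{(s)}$ is a maximum of forms $\langle B,DY_2\rangle$ with $\|B\|_F\le1$, and the rows of $Y_2$ have length at most $s^{-1/2}$. So (F1) applies with $\sigma=2/\sqrt s$. □

Let $\omega\ne0$ be a real antisymmetric $d\times d$ matrix. It is *$\alpha$-flat* if at least $\alpha d^2$ entries have modulus at least $\alpha\|\omega\|_F/d$. It is *$\zeta$-regular* if all but a $C_0\zeta$ fraction of the entries in its upper right $d/2\times d/2$ corner have modulus at least $\zeta^2\|\omega\|_F/(4d)$. Here $C_0$ is a large constant. For $\zeta=1/(2C_0)$, regularity implies $\alpha$-flatness with an absolute $\alpha$.

**LEMMA 5.** *There is a random orthogonal $V$ of cost $O(d\log d)$ such that, for each $\omega$, the matrix $V\omega V^\top$ is $\frac1{1600}$-flat except with probability $\exp(-cd/\log^4d)$.*

PROOF. Take $\gamma=1/500$ in Lemma 4 and $V=HD''WD$. Assume $\|\omega\|_F=1$. The rows of $\omega_1=WD\omega DW$ have the same lengths as those of $WD\omega$. Set the $s$ longest rows and the corresponding columns to zero, and call the result $\omega_2$. Its rows have length at most $s^{-1/2}$. Except with probability $Ce^{-cs}$, we have $\|\omega_1-\omega_2\|_F\le1/100$.

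Let $Y=HD''\omega_2D''H$ and $g=d^{-1}\sum_{a,b}|Y_{ab}|$. Each $Y_{ab}$ is a multilinear quadratic in the signs of $D''$, with $\mathbb EY_{ab}^2\le2/d^2$. By (F3) and Hölder's inequality,
$$\mathbb E|Y_{ab}|\ge\tfrac19(\mathbb EY_{ab}^2)^{1/2}\ge\tfrac d{9\sqrt2}\,\mathbb EY_{ab}^2 .$$
Hence $\mathbb Eg\ge\|\omega_2\|_F^2/(9\sqrt2)\ge1/13$.

The function $g$ is a maximum of forms $\langle B,D''\omega_2D''\rangle$ with $\|B\|_F=1$. So (F1) applies with $\lambda_j=2(\|B_{j\cdot}\|+\|B_{\cdot j}\|)/\sqrt s$, and $g\ge1/16$ except with probability $Ce^{-cs}$. The entries of $V\omega V^\top$ then have total modulus at least $d/16-d/100\ge d/20$. Those below $1/(40d)$ contribute at most $d/40$. By Cauchy–Schwarz, there are at least $d^2/1600$ others. □

**LEMMA 6.** *There are orthogonal $V_1,\dots,V_q$, each of cost $O(d\log d)$, with $q\log d\le T^{1/5}$ and the following property. For every $\omega$ and $\zeta\ge\zeta_0$, there are at least $q/16$ indices $r$ such that $V_r\omega'V_r^\top$ is $\zeta$-regular for every antisymmetric $\omega'$ with $\|\omega'-\omega\|_F\le\zeta_0^3\|\omega\|_F$.*

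PROOF. *Vectors.* Let $d'=d/2$ and $q_0=\lceil\zeta_0^{-14}\log^4d\rceil$. We first find $q_0$ fast orthogonal matrices of order $d'$ such that a uniformly chosen row $u$ of one of them satisfies
$$\Pr_u\big[|\langle u,x\rangle|\le\zeta\|x\|/\sqrt{d'}\big]\le C\zeta\qquad(x\ne0,\ \zeta\ge\zeta_0).\tag{1}$$

Put $g_\zeta(y)=\frac1{d'}\sum_j(2-\sqrt{d'}|y_j|/\zeta)_+$. This function dominates the fraction of coordinates of modulus at most $\zeta/\sqrt{d'}$, and it is at most 2. It is $1/\zeta$-Lipschitz, and is a difference of two convex $1/\zeta$-Lipschitz functions.

Fix a unit $x$ and use Lemma 4 in dimension $d'$ with $\gamma=\zeta_0^2$. Outside the exceptional event, $WDx$ is within $3\gamma$ of a vector $y$ with $\|y\|_\infty\le s^{-1/2}\le\zeta_0$. The Berry–Esseen theorem gives $\mathbb Eg_\zeta(HD''y)\le C\zeta$. By (F1), a deviation of $\zeta$ has probability at most $Ce^{-c\zeta^4s}$. Therefore
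$$\Pr[g_\zeta(HD''WDx)>C\zeta]\le\exp(-c\zeta_0^{12}d/\log^4d).$$
Among $q_0$ independent copies of $HD''WD$, more than $\zeta_0q_0$ fail with probability at most $2^{q_0}e^{-cd/\zeta_0}$. A union bound over dyadic $\zeta\in[\zeta_0,1]$ and a $\zeta_0^2$-net of the sphere, of size at most $(3/\zeta_0^2)^{d'}$, proves (1).

*Matrices.* Let $Y$ be $d'\times d'$ with $\|Y\|_F=1$, and let $x=Yz$ for a standard Gaussian vector $z$. By (F3) and the Paley–Zygmund inequality, $\|x\|\ge1/2$ with probability at least $3/16$. Suppose a row $u$ has $\|Y^\top u\|\le\zeta/\sqrt{d'}$. By Chebyshev's inequality, $|\langle u,x\rangle|\le8\zeta\|x\|/\sqrt{d'}$ then has probability at least $1/8$. So by (1), such rows form a fraction at most $C\zeta$. For each other row $u$, apply (1) to $Y^\top u$. For independent rows $u,u'$ we obtain
$$\Pr\big[|u^\top Yu'|\le\zeta^2/d'\big]\le C\zeta.\tag{2}$$

*The list.* By Hoeffding's inequality, there are $O(\log d)$ permutation matrices $M$ such that any two coordinates are sent to different halves by at least a quarter of them. Let the $V_r$ be all products $(Q\oplus Q')M$, with $Q,Q'$ among the $q_0$ matrices above. Then $q\log d\le CT^{0.14}\log^{10}d\le T^{1/5}$.

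Normalize $\|\omega\|_F=1$. The squared Frobenius norm of the corner of $M\omega M^\top$ is at most $1/2$ and averages at least $1/8$. So the corner has norm at least $1/4$ for at least an eighth of the $M$. Fix such an $M$. By (2), for at least half of the pairs $Q,Q'$, all but a $C\zeta$ fraction of the corner entries exceed $\zeta^2/(2d)$ in modulus. Passing to $\omega'$ changes at most $64\zeta_0^2d^2$ entries by more than $\zeta^2/(8d)$. □

### 5.2 From Fourier decay to exactness

Let $\mathcal P_\ell$ be the space of homogeneous polynomials of degree $\ell$ on $\mathbb C^{d\times T}$, with the action $f(Z)\mapsto f(g^{-1}Z)$. Its dimension $N_\ell$ satisfies, for $\ell\ge1$,
$$\max(\ell,Td)\le N_\ell\le\min\big\{(e+eTd/\ell)^{\ell},\ (e+e\ell/(Td))^{Td}\big\}.\tag{3}$$
The *degree* of an irreducible representation $\pi$ is the least $\ell$ for which $\pi$ occurs in $\mathcal P_\ell$, if there is one. For a real signed measure $\mu$ on the group, put $\hat\mu(\pi)=\int\pi(g)^*d\mu(g)$.

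We test polynomials on the complex set
$$\mathcal N=\{Z\in\mathbb C^{d\times T}:Z^\top Z=0,\ \|Z\|_F=1\}.$$
Let $\|\mu\|_\ell$ be the supremum of $|\int f(gZ)\,d\mu(g)|$ over $Z\in\mathcal N$ and over $f\in\mathcal P_\ell$ with $|f|\le1$ on $\mathcal N$. To $Z\in\mathcal N$ we attach the real antisymmetric matrix $\omega(Z)=\operatorname{Im}ZZ^*$. Since $Z^\top Z=0$, the matrix $ZZ^*$ is orthogonal to its complex conjugate. Hence
$$\|\omega(Z)\|_F^2=\tfrac12\|ZZ^*\|_F^2\ge1/(2T).\tag{4}$$

**LEMMA 7.** *Let $d\ge2T$ be arbitrary. If $\pi$ is an irreducible representation of $O(d)$ or $SO(d)$ of degree $\ell$, then $\|\hat\mu(\pi)\|^2\le\|\mu\|_\ell\,\|\mu\|_{TV}$.*

PROOF. The cone $Z^\top Z=0$ is defined by $T(T+1)/2$ equations. Its points of rank $j$ form a set of dimension $j(d-j)-j(j+1)/2+jT$. This increases strictly with $j\le T$ and ends at $Td-T(T+1)/2$. So the cone is a complete intersection, and every component contains points of rank $T$. At these points the differential of $Z^\top Z$ maps onto the symmetric matrices. A generically reduced complete intersection is reduced [13, Chapter 18]. Thus every polynomial vanishing on the cone lies in the ideal generated by the entries of $Z^\top Z$.

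The degree-$\ell$ part of this ideal is a quotient of a sum of copies of $\mathcal P_{\ell-2}$, so it contains no copy of $\pi$. Therefore $\sup_{\mathcal N}|f|$ is an invariant norm on any copy of $\pi$ in $\mathcal P_\ell$. In this norm, $\hat\mu(\pi)$ is bounded by $\|\mu\|_\ell$ and $\hat\mu(\pi)^*$ by the total variation $\|\mu\|_{TV}$. Their product bounds the spectral radius of $\hat\mu(\pi)^*\hat\mu(\pi)$, which equals $\|\hat\mu(\pi)\|^2$. □

**LEMMA 8.** *Let $\mu$ be a probability measure on $O(d)$ with $\|\hat\mu(\pi)\|\le N_\ell^{-6}$ for every $\ell\ge1$ and every $\pi$ of degree $\ell$. There is a continuous function $v$ with $|v-1|\le1/d$ such that $v\mu$ is a $t$-wise Haar probability measure.*

PROOF. Let $\mathcal R_j$ be the set of irreducible representations that occur in polynomials on $\mathbb C^{d\times j}$. It is closed under conjugation. The tensor product of two members of $\mathcal R_t$ decomposes within $\mathcal R_{2t}\subseteq\mathcal R_T$.

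Let $h$ have Fourier coefficients $\hat\mu(\pi)$ on $\mathcal R_T$ and zero elsewhere. By (3),
$$\|h-1\|_A\le\sum_{\ell\ge1}N_\ell^2\,N_\ell^{-6}\le1/(2d).$$
Let $\Pi$ delete all Fourier coefficients outside $\mathcal R_t$; it does not increase $\|\cdot\|_A$. By (F5), the map $v\mapsto1-\Pi(v(h-1))$ is a contraction. Its fixed point satisfies
$$\Pi v=v,\qquad \Pi(vh)=1,\qquad \|v-1\|_\infty\le1/d.$$

Fix $X\in\mathbb R^{d\times t}$, and let $F(g)$ be a real polynomial in the entries of $gX$. Then $F$ has spectrum in $\mathcal R_t$, and $Fv$ has spectrum in $\mathcal R_T$. Consequently
$$\int Fv\,d\mu=\int Fvh\,dg=\int F\,\Pi(vh)\,dg=\int F\,dg.$$
The identity survives replacing $v$ by its real part. Polynomials determine the law of $gX$. □

### 5.3 One layer

For $Z\in\mathcal N$ and a set $J$ of rows, put $\beta_J=\|\omega(Z)_{J,J}\|_F$ and $\rho_J=\|(ZZ^*)_{J,J}\|_F$. A *move of size $\epsilon$* replaces $Z$ by $gZ/\|gZ\|_F\in\mathcal N$, where $g$ is complex, $g^\top g=I$, and $\|g-I\|\le\epsilon$. The next lemma holds for all $d$ and $T$.

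**LEMMA 9.** *Let $R$ act by independent rotations of law $\nu_{n,\epsilon}$ on disjoint blocks $B$ of $n$ rows. For $Z\in\mathcal N$ and $f\in\mathcal P_\ell$,*
$$|\mathbb Ef(RZ)|\le\sup_{Z'}|f(Z')|\prod_B\phi_B,\qquad
\phi_B=\min\Big\{1,\ \min_{J\subseteq B,\ \beta_J>0}\frac C\ell\Big(\frac{\rho_J}{\beta_J^2}+\frac{n^2}{\beta_J\epsilon}\Big)\Big\},$$
*where $Z'$ ranges over moves of size $3\epsilon$. If the rotations are instead uniform on $SO(n)$, the bound holds with $Z'$ ranging over $\mathcal N$ and $\phi_B=\exp(-\ell\beta_J^2/(8\rho_J))$, for any choice of $J\subseteq B$.*

PROOF. Let $\psi$ be the density of $\nu_{n,\epsilon}$. A covering argument in $\mathbb R^{n^2}$ shows that the $\epsilon$-ball about $I$ in $SO(n)$ has at most $5^{n^2}$ times the measure of the $\epsilon/2$-ball. Since $e^{3n^2}\ge2\cdot5^{n^2}$, the normalizer of $\psi$ is at least half the integral of $e^{-6n^2\|R-I\|_F/\epsilon}$ over the $\epsilon$-ball. Thus, for real antisymmetric $\xi$ with $\|\xi\|_F=1$, the derivative along $R\mapsto Re^{s\xi}$ satisfies $\|\partial_\xi\psi\|_1\le12n^2/\epsilon$.

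Fix a block and a subset $J$ with $\beta=\beta_J>0$, and put $\rho=\rho_J\ge\beta$. Let $\xi=-\omega(Z)_{J,J}/\beta$, extended by zero. The matrix $\mathrm i\xi$ is Hermitian, and $\operatorname{tr}(\mathrm i\xi ZZ^*)=-\beta$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\|e^{\mathrm is\xi}Z\|_F^2-1\le-2s\beta+4s^2\rho\le-s\beta\qquad(0\le s\le\beta/(4\rho)).\tag{5}$$

Let $\tau=\min\{\epsilon,\beta/(4\rho)\}$. For a polynomial $F$ in the block rotation, the function $\Phi(z)=\int F(Re^{z\xi})\psi(R)\,dR$ is entire. Invariance of $dR$ gives $\Phi'(z)=-\int F(Re^{z\xi})\,\partial_\xi\psi(R)\,dR$. Also,
$$\Phi(0)=\Phi(\mathrm i\tau)-\mathrm i\int_0^\tau\Phi'(\mathrm is)\,ds.$$
So on polynomials we may replace $\nu_{n,\epsilon}$ by a complex measure on the matrices $Re^{\mathrm is\xi}$. Its variation has mass 1 at $s=\tau$ and density at most $12n^2/\epsilon$ on $[0,\tau]$.

Make this replacement in every block with $\phi_B<1$. The resulting matrices $g$ satisfy $\|g-I\|\le3\epsilon$. The blocks are disjoint, so the decreases in (5) add, and $\|gZ\|_F^\ell\le\prod_Be^{-\ell s_B\beta_B/2}$. By homogeneity of $f$, each block contributes a factor at most
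$$e^{-\ell\tau\beta/2}+\frac{24n^2}{\epsilon\ell\beta}.$$
Now use $e^{-x}\le1/x$. For uniform rotations $\partial_\xi\psi=0$, and we take $\tau=\beta/(4\rho)$. □

Call a block of size $n$ *good* if it has a subset $J$ with
$$\beta_J\ge\frac{cn}{d\sqrt T}\qquad\text{and}\qquad\frac{\rho_J}{\beta_J^2}\le\frac{CTd}{n^{3/2}}.$$

**LEMMA 10.** *Suppose $\omega(Z)$ is $\alpha$-flat for an absolute constant $\alpha$, and let $n\in[2,n_0]$ be a power of two. A random partition into blocks of size $n$ has at least $cd/n$ good blocks, except with probability $e^{-cd/n}$.*

PROOF. Write $\omega=\omega(Z)$. Call a row of $Z$ light if its squared length is at most $4/(\alpha d)$. At most $\alpha d/4$ rows are not light. Reveal the first $\lfloor\alpha d/(8n)\rfloor$ blocks one at a time. At each step, at least $\alpha d^2/4$ of the large entries of $\omega$ join two unused light rows.

Let $J$ be the set of light rows in the next block. The expected fraction of its $n(n-1)$ ordered pairs that carry such an entry is at least $\alpha/4$. So with probability at least $\alpha/8$ this fraction is at least $\alpha/8$, and then $\beta_J\ge cn\|\omega\|_F/d$.

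The diagonal contributes at most $Cn/d^2$ to $\rho_J^2$. By (4) and Markov's inequality, the other entries contribute at most $Cn^2\|\omega\|_F^2/d^2$, except with probability $\alpha/16$. When both events hold,
$$\frac{\rho_J}{\beta_J^2}\le\frac{Cd}{n\|\omega\|_F}+\frac{Cd}{n^{3/2}\|\omega\|_F^2}\le\frac{CTd}{n^{3/2}}.$$
Thus each revealed block is good with conditional probability at least $\alpha/16$. Chernoff's bound completes the proof. □

A rotation of law $\nu_{n,\epsilon}$ costs $n^2$ operations, which Stage 2 cannot afford. The next lemma lets us insert one in the analysis only. Let $\chi$ be the law of the $p$ plane rotations that Stage 2 applies to one block.

**LEMMA 11.** *For every $\eta\in(0,1)$ there is $p$, depending only on $\eta$, such that for $\epsilon=c\eta\delta/n^3$ all Fourier coefficients of $\chi-\chi*\nu_{n,\epsilon}$ on $SO(n)$ have norm at most $\eta$.*

PROOF. We use Lemmas 7 and 9 with $(n,n/2)$ in place of $(d,T)$. Every irreducible representation of $SO(n)$ then has a degree, since products of leading minors in isotropic coordinates realize all highest weights.

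Fix $Z$ in the corresponding set $\mathcal N$. A uniform plane is spanned by two Gaussian vectors $z,z'$. The entry of $\omega(Z)$ in this plane has modulus at least $|z^\top\omega z'|/(\|z\|\|z'\|)$. By (F3), (4), and the Paley–Zygmund and Markov inequalities, this is at least $cn^{-3/2}$ with probability at least $c$. Since $\rho\le1$, Lemma 9 then gives a factor at most $1/2$ for all $\ell>\ell_0=Cn^3/\delta$.

By Lemma 7, one plane rotation has Fourier coefficients of norm at most $1-c$ in these degrees. Choose $p$ with $2(1-c)^p\le\eta$. A representation of degree $\ell\le\ell_0$ lies in $(\mathbb C^n)^{\otimes\ell}$, so $\|\pi(R)-I\|\le\ell_0\epsilon\le\eta$ on the support of $\nu_{n,\epsilon}$. □

### 5.4 The four stages

**LEMMA 12.** *For suitable constants and fixed matchings, the law $\mu$ of one pass satisfies $\|\hat\mu(\pi)\|\le N_\ell^{-c}$ for every $\ell\ge1$ and every $\pi$ of degree $\ell$.*

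PROOF. Fourier coefficients of independent factors multiply and have norm at most 1. It therefore suffices to find, for each $\ell$, one part of the pass that satisfies the bound. The constants $C_1,C_2$ that separate the ranges are fixed in Stages 2 and 3.

*Stage 1: $\ell\le C_1Td/n_0^{3/2}$.* Write $n=n_0$, and fix $V$ and the partition. Let $P_B$ be the projection onto the vectors invariant under all rotations of block $B$. The averaging operator of a Kac step is an average of projections. By (F4), its $Cn$th power lies between $0$ and $(I+P_B)/2$. These operators all commute, so the inequality can be multiplied over the blocks, conjugated by $\pi(V)$, and averaged.

We may therefore bound one repetition by a modified one, in which each block independently receives a uniform rotation with probability $1/2$ and is otherwise unchanged. By Lemma 9, each good block contributes a factor at most
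$$\tfrac12\big(1+e^{-c\ell n^{3/2}/(Td)}\big)\le e^{-c'\ell n^{3/2}/(Td)}.$$
Lemmas 5 and 10 now bound $\|\cdot\|_\ell$ for the modified repetition by $e^{-y}+(1-e^{-y})e^{-x}$. Here $y=cd/n$ and $x=c''\ell\sqrt n/T$, with $c''$ small enough that $x\le y$. The logarithm of this expression is convex in $x$, vanishes at $0$, and is at most $-y/2$ at $y$. So the expression is at most $e^{-x/2}$. By Lemma 7 and (3), all repetitions together give $d^{-c\ell}\le N_\ell^{-c'}$.

*Sweeps.* In the other stages we apply Lemma 9 one layer at a time. The polynomial used for a layer is the average of $f$ over all later operations, and is again in $\mathcal P_\ell$. A sweep starting at $Z$ visits only points obtained from $Z$ by a move of size $C\delta q\log d\le CT^{-1/20}$. By (4), every such point $Z'$ satisfies
$$\|\omega(Z')-\omega(Z)\|_F\le CT^{-1/20}\|ZZ^*\|_F\le\zeta_0^3\|\omega(Z)\|_F.$$
Fix $\zeta\ge\zeta_0$. By Lemma 6, in at least $1/16$ of the layers, *every* point that can be visited has a $\zeta$-regular $\omega$ in the basis of that layer. Suppose the expected factor of a layer at such points is at most $\theta$. All other layers have factor at most 1, so a run with $\Lambda$ layers satisfies
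$$\|\cdot\|_\ell\le\theta^{\Lambda/16}.\tag{6}$$

*Stage 2: $C_1Td/n_0^{3/2}\le\ell\le C_2Td$.* Use the run for the least $n$ with $\ell\ge C_1Td/n^{3/2}$. It contains $b=\Theta(Td/n^{5/4})$ blocks in total. By minimality of $n$ and (3),
$$\log N_\ell\le CTd\,n^{-3/2}\log(2n)\le Cb.$$
So it suffices to prove the bound $e^{-cb}$.

Index the blocks by layer and position. In each block write $\chi=\chi*\nu_{n,\epsilon}+E$, as in Lemma 11, with $\nu_{n,\epsilon}$ acting first. This expands the law of the run as $\sum_S\mu_S$, where $S$ is the set of blocks that use $E$. We have
$$\|\hat\mu_S(\pi)\|\le\eta^{|S|},\qquad \|\mu_S\|_{TV}\le2^{|S|}.\tag{7}$$

In a good block, $n^2/(\beta_J\epsilon)\le C\eta^{-1}n^4T^{3/4}d\le Td/n^{3/2}$, because $n\le T^{1/30}$ and $T$ is large. Hence $\phi_B\le1/2$ once $C_1$ is large. By Lemma 10, a layer that uses only $\chi*\nu_{n,\epsilon}$ has expected factor at most $e^{-cd/n}$ at flat points. Using $E$ in a block replaces a bound of $1/2$ or $1$ by $2$. The argument for (6), with $\zeta=1/(2C_0)$, therefore gives
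$$\|\mu_S\|_\ell\le4^{|S|}e^{-c_1b},$$
where $c_1$ does not depend on $\eta$.

Lemma 7 turns this into $\|\hat\mu_S(\pi)\|\le3^{|S|}e^{-c_1b/2}$. Take the geometric mean with (7) and sum:
$$\sum_S\|\hat\mu_S(\pi)\|\le e^{-c_1b/4}\big(1+\sqrt{3\eta}\big)^{b}\le e^{-c_1b/8},$$
for a small enough constant $\eta$. This also fixes $p$.

*Stage 3: $C_2Td\le\ell\le T^7d$.* Put $K=\ell/(Td)$ and $\zeta=K^{-1/1200}\ge\zeta_0$, and consider a $\zeta$-regular point. For all but a $C\zeta$ fraction of the pairs joining the two halves, $\beta\ge\zeta^2/(6d\sqrt T)$ and both rows have squared length at most $1/(\zeta d)$. Such pairs have $\phi\le C/(K\zeta^5)\le C\zeta$. So the average $\bar\phi$ over all these $d^2/4$ pairs is at most $C\zeta$.

For any nonnegative weights $\phi_{jj'}$ and a random matching, with $d'=d/2$,
$$\mathbb E\prod_{\text{matched}}\phi_{jj'}\le\frac1{d'!}\prod_j\sum_{j'}\phi_{jj'}\le(e\bar\phi)^{d'}.\tag{8}$$
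For large $C_2$ this is at most $\zeta^{d/4}$. Now (6), Lemma 7, and (3) give the bound $K^{-cTd}\le N_\ell^{-c'}$.

*Stage 4: $\ell\ge T^7d$.* Let $\Lambda\ge C_3T$ be the number of layers, and put $\beta_0=\zeta_0^2/(6d\sqrt T)$. Call a layer *active* for $Z$ if, in its basis, at least $d/4$ of its pairs carry an entry of $\omega(Z)$ of modulus at least $\beta_0$.

Choose the matchings at random and fix $Z$. In a $\zeta_0$-regular basis, apply (8) with weight $\zeta_0$ on such pairs and weight 1 on the others. The layer is inactive with probability at most $(C\zeta_0)^{d/2}\zeta_0^{-d/4}\le\zeta_0^{d/8}$. By Lemma 6, fewer than $\Lambda/32$ layers are active with probability at most $2^\Lambda\zeta_0^{\Lambda d/256}$. The set $\mathcal N$ has a $1/T$-net of size at most $(3T)^{2Td}$. So for large $C_3$ we can fix matchings that give every net point at least $\Lambda/32$ active layers.

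The whole run makes a move of size $O(T^{-2})$. Hence all points $Z'$ visited from a given start lie within $2/T$ of a single net point $Z$. By Cauchy–Schwarz, the entries of $\omega(Z')-\omega(Z)$ on any one matching have total modulus at most $4/T$. Thus at most $8/(T\beta_0)\le d/16$ of them exceed $\beta_0/2$. Also, at most $d/16$ pairs have $\rho>16/d$.

Every active layer therefore keeps $d/8$ pairs with $\beta\ge\beta_0/2$ and $\rho\le16/d$. For these pairs,
$$\phi\le T^4d/\ell\le(Td/\ell)^{1/2}.$$
Lemmas 9 and 7 and (3) give the bound $(Td/\ell)^{cTd}\le N_\ell^{-c'}$. □

The main theorem follows by combining these lemmas.

**THEOREM 13.** *For every power of two $d$ and every $t\le d$, there is a $t$-wise Haar matrix of order $d$ that is always applied in $O(d(t+\log^{200}d))$ operations. For all $m,d$ and $t\le\min(m,d)$, there is a $t$-wise Gaussian $m\times d$ matrix that is always applied in*
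$$O\big((d+m)(t+\log^{200}\min(m,d))\big)$$
*operations. For $t\ge\log^{200}\min(m,d)$, the least possible size of a linear circuit for a $t$-wise Gaussian matrix is $\Theta(t(d+m))$.*

PROOF. By Lemma 12, a constant number of independent passes satisfies the hypothesis of Lemma 8. Reweighting changes the probabilities of the circuits but not the circuits themselves, so the cost remains $O(Td)$. For the second statement, use Lemma 1(b) with $n$ the least power of two that is at least $\min(m,d)$. The lower bound is Lemma 2(a). □

## 6. EXTENSIONS TO ANGLE SIMILARITY

Theorem 13 does not depend on how the projections are rounded. With $t\ge2$, the SimHash [7] codes $\operatorname{sgn}(Ax)$ and $\operatorname{sgn}(Ay)$ of two vectors at angle $\theta$ differ in exactly a $\mathrm{Binomial}(m,\theta/\pi)$ number of positions. This holds for every $m$ and every $\theta$, whereas the extension sketched in [10] assumes that angles are not close to zero.

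Likewise, cross-polytope LSH [4] with a $t$-wise Haar matrix has, on any $t$ points, the same law as with a uniform rotation.

## 7. CONCLUSIONS

Reproducing the Gaussian projections of the naive LSH exactly on $t$ points costs $\Theta(t(d+kL))$ operations once $t$ exceeds a power of $\log d$. Our results are theoretical, and we report no experiments. TriHash is simple to implement, while SweepHash has large constants. We do not determine the best additive term for small $t$, and we leave open whether an exact matrix of optimal cost can be sampled efficiently.

## REFERENCES

[1] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 39, 2009.

[2] N. Ailon and E. Liberty. An almost optimal unrestricted fast Johnson–Lindenstrauss transform. In *SODA*, 2011.

[3] N. Alon and S. Lovett. Almost $k$-wise vs. $k$-wise independent permutations, and uniformity for general group actions. *Theory of Computing*, 9, 2013.

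[4] A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, and L. Schmidt. Practical and optimal LSH for angular distance. In *NIPS*, 2015.

[5] R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, and S. Vargaftik. Quantizing with randomized Hadamard transforms: Efficient heuristic now proven. arXiv:2605.06014, 2026.

[6] E. Carlen, M. Carvalho, and M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Math.*, 191, 2003.

[7] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[8] Q. Chen, M. Qin, F. Song, P. Yao, and M. Zhao. Rapid mixing of parallel Kac's walk: From spheres to Stiefel manifolds. arXiv:2609.37999, 2026.

[9] Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. In *STOC*, 2022.

[10] A. Dasgupta, R. Kumar, and T. Sarlós. Fast locality-sensitive hashing. In *KDD*, 2011.

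[11] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In *SoCG*, 2004.

[12] Z. Du, S. Cheng, and X. Ma. Low-depth random unitaries without ancillae. arXiv:2609.06528, 2026.

[13] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[14] P. Eymard. L'algèbre de Fourier d'un groupe localement compact. *Bull. Soc. Math. France*, 92, 1964.

[15] P. Indyk and S. Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction. In *RANDOM*, 2010.

[16] E. Janvresse. Bounds on semigroups of random rotations on $SO(n)$. *Theory Probab. Appl.*, 47, 2003.

[17] M. Kapralov, V. Potluru, and D. Woodruff. How to fake multiply by a Gaussian matrix. In *ICML*, 2016.

[18] G. Kempf and L. Ness. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Math. 732, 1979.

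[19] S. Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Stat. Phys.*, 52, 1988.

[20] A. Korakitis and V. Nakos. Fast quantized Johnson–Lindenstrauss transforms. arXiv:2610.16289, 2026.

[21] Q. Le, T. Sarlós, and A. Smola. Fastfood: Approximating kernel expansions in loglinear time. In *ICML*, 2013.

[22] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[23] Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464, 2021.

[24] N. Pillai, A. Smith, and V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374, 2026.

[25] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.

[26] T. Trogdon. On spectral and numerical properties of random butterfly matrices. *Appl. Math. Lett.*, 95, 2019.
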